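# Contextual Set Selection With Unknown Misspecification: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract**

Yang, Sen and Sanghavi (2023) study contextual combinatorial bandits whose scores are within an unknown $\epsilon$ of linear. Their main theorem says that a meta algorithm, run over base algorithms with different guesses of $\epsilon$, loses only a $\log^2T$ factor against the right guess. Their analysis controls the wrong guesses through an elimination test and a cancellation between shifted confidence bounds.

We first show that the theorem needs a correction: one term is missing from the selection index, and without it the regret can be $T^{3/4}$ even when $\epsilon=0$. We then restore that term, change nothing else, and prove a sharper bound by a short argument. The index of the right guess never falls below a fixed level, so every base algorithm was above that level when it was last called. The argument also shows that the test and the shift can be deleted.

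## 1. Introduction

A recommender that shows $k$ items at a time usually predicts a user's response with a linear model. The model is only approximately right, and the size $\epsilon$ of its error is unknown. A natural remedy is to keep one learner for each guess of $\epsilon$ and decide online which learner to call.

Yang, Sen and Sanghavi (2023), henceforth YSS, analyze such a scheme in their Theorem 6.1. The apparent difficulty lies with the wrong guesses. A guess that is too small has no valid regret bound, and a guess that is too large has a useless one.

Our observation is that neither kind needs its own analysis. The regret bound of the right guess has the form $Reg_0(n)+\rho n$, where $Reg_0$ is known and only $\rho$ is unknown. Having this regret against a reward level $\mu$ is the same as having regret $Reg_0(n)$ against the level $\mu-\rho$. An index rule never needs to know the level it competes with.

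The **main contributions** are the following.

- **(Correction)** The index printed in YSS violates their Theorem 6.1 on a noiseless three-arm instance (Proposition 4.1). Adding the term $Reg_0(n)/n$ repairs it.
- **(Short Proof)** We prove the corrected theorem for arbitrary base algorithms (Theorem 6.1, Appendix C.1). The only tool is the Azuma–Hoeffding inequality. We also prove the guarantee of the linear base algorithm, so nothing is assumed from YSS.
- **(Sharper Bound)** The factor of order $\log^2T$ becomes $\lceil\frac12\log_2T\rceil$ on the well-specified regret and $2$ on the misspecified regret. The failure probability falls from $4\delta$ to $2\delta$.

## 2. Related Work

The set selection model is due to Qin et al. (2014). The bonus for known misspecification is due to Lattimore et al. (2020), and it builds on the confidence sets of Abbasi-Yadkori et al. (2011). Appendix B follows these papers and YSS, and we claim no new method there.

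The meta algorithm of YSS comes from Cutkosky et al. (2020), whose index does contain a promised-regret term of the kind we restore. YSS adapt four lemmas from that paper. They split the regret of each round into four parts, bound one part by the elimination test, and cancel the resulting linear term against the shift. Pacchiano et al. (2020a) handle regret bounds of the same form by balancing and elimination. Their proof needs a balancing invariant, a regret bound for surviving learners, and estimates of ratios of play counts. Our regret bound uses none of these steps. Other routes to unknown misspecification use a mirror-descent master (Foster et al., 2020; Pacchiano et al., 2020b) or a multi-level linear algorithm (Takemura et al., 2021).

The closest argument to ours is that of Abbasi-Yadkori et al. (2020, Theorem 2.1). They use the largest index as an optimistic estimate of the optimal reward, balance empirical regrets against it, and examine the last play of each learner. We borrow that last step. Their theorem takes the full regret bound of the best learner as input, which here would require knowing $\epsilon$. What we add is that the index may fall short of the optimal reward by an unknown amount, and that one can then simply call the learner with the largest index. Arora et al. (2021) also use an index rule without a test, but assume that every learner meets its own regret bound.

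## 3. Problem Setting

Fix $T\ge3$ and $\delta\in(0,1)$. Logarithms are natural unless marked otherwise. In round $t$, a context $c_t$ is drawn from a fixed distribution, independently of the history $\mathcal F_{t-1}$. It determines features $\mathbf x_t(1),\dots,\mathbf x_t(m)\in\mathbb R^d$ of norm at most $1$.

The learner plays a set $S_t$ of $k$ arms. It observes scores $\widetilde r_t(i)\in[0,1]$ for $i\in S_t$ and a reward $\widetilde R_t$. As in the proofs of YSS, rewards are scaled to lie in $[0,1]$.

### 3.1. Misspecified Linear Model

Given $\mathcal F_{t-1}$, $c_t$ and $S_t=S$, the score of $i\in S$ has mean
$$r_t(i,S)=\theta_*^\top\mathbf x_t(i)+\Delta_t(i,S),\qquad \|\theta_*\|_2\le1,\quad|\Delta_t(i,S)|\le\epsilon .$$
We may assume $\epsilon\le1$, since $\theta_*=0$ fits with error at most $1$.

Let $\eta_t$ be the vector of centered scores. Let $\nu\in[1,k]$ satisfy $\mathbb E[e^{u^\top\eta_t}\mid\mathcal F_{t-1},c_t,S_t]\le e^{\nu\|u\|_2^2/8}$ for all $u$. By Hoeffding's lemma, $\nu=1$ works when the noises within a round are independent or form martingale differences, as YSS implicitly assume. The value $\nu=k$ always works.

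### 3.2. Set Reward Function

The mean reward of $S$ is $f(r_t(\cdot,S),S)$. The function $f$ may depend on the context. It is nondecreasing in the scores and satisfies
$$|f(\mathbf r,S)-f(\mathbf r',S)|\le C\Big(\sum_{i\in S}(\mathbf r(i)-\mathbf r'(i))^2\Big)^{1/2}.$$
An oracle maximizes $f(\mathbf r,\cdot)$ for any given $\mathbf r$. Let $R_t$ be the mean reward of $S_t$, and let $R_t^*$ be the largest mean reward in round $t$. The regret is $R(T)=\sum_{t\le T}(R_t^*-R_t)$.

A *benchmark* is a sequence $B_t=B(c_t)$, for a fixed function $B$, with $R_t^*\le B_t\le1$. When $\Delta_t$ depends only on the context, arm and set, one can take $B_t=R_t^*$. The proof in YSS treats $R_t^*$ in this way. To cover time-varying $\Delta_t$ as well, we use
$$\overline B_t=\min\Big\{1,\ \max_Sf\big((\theta_*^\top\mathbf x_t(i)+\epsilon)_{i\le m},S\big)\Big\},$$
which is always a benchmark, by monotonicity.

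### 3.3. Base Algorithms

Put $L=\lceil\frac12\log_2T\rceil$ and $\Lambda=\log(T^3L/\delta)$. For $l=1,\dots,L$, the base algorithm $\mathcal A_l$ has the guess $\epsilon_l=2^l/\sqrt T$ and the promised regret
$$Reg_l(n)=Reg_0(n)+\kappa\epsilon_ln .$$
Here $\kappa\ge0$ and the nondecreasing function $Reg_0\ge0$ are known. Let $l^*$ be the least $l$ with $\epsilon_l\ge\epsilon$.

**Assumption 3.1 (The Right Guess Keeps Its Promise).** There is a benchmark for which, with probability at least $1-\delta$, the sum of $B_t-R_t$ over the first $n$ calls to $\mathcal A_{l^*}$ is at most $Reg_{l^*}(n)$, for every $n$ up to its total number of calls.

For $B_t=R_t^*$, this is the guarantee that YSS use. We prove it for their linear base algorithm in Theorem 5.1. For any other base algorithm under time-varying $\Delta_t$, note that $\overline B_t\le R_t^*+2C\sqrt k\,\epsilon$. An ordinary anytime regret bound therefore implies the assumption once $2C\sqrt k$ is added to $\kappa$.

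We write $\widetilde R^l_\tau$ for the reward at the $\tau$-th call to $\mathcal A_l$. We write $\widehat\mu^l_n$ for the average of its first $n$ rewards, with $\widehat\mu^l_0=0$.

## 4. The Need for a Correction

Theorem 6.1 of YSS asserts that, with probability at least $1-4\delta$,
$$R(T)\le\Big(1+\frac{\log T}2+\log^2T\Big)Reg_{l^*}(T)+(1+4\log T)\sqrt{8T\Lambda}.\tag{1}$$
Their meta algorithm is Algorithm 2 below, except that the index of $\mathcal A_l$ after $n$ calls is
$$\widehat\mu^l_n-\kappa\epsilon_l+\min\big\{1,\sqrt{32\Lambda/n}\big\}.\tag{2}$$
With this index, (1) fails even for their own base algorithm, which is Algorithm 1 below.

**Proposition 4.1 (Failure of the Printed Index).** *Let $k=d=1$, $\lambda=2$, $C=60$ and $\delta=1/T$. Use Algorithm 1 as the base algorithm, with $Reg_0(T)=\widetilde O(\sqrt T)$ and $\kappa=\widetilde O(1)$, as given by YSS or by Theorem 5.1. For every large $T$ that is a power of $16$, there is a deterministic instance with $\epsilon=0$ on which index (2) gives $R(T)\ge T^{3/4}$. The right side of (1) is then $\widetilde O(\sqrt T)$.*

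*Proof Sketch.* The base algorithms with small guesses begin by exploring a worthless arm. Index (2) makes no allowance for this cost and abandons them. A base algorithm with a large guess then plays a slightly suboptimal arm forever. Appendix A has the full proof.

*Remark 4.2.* The faulty step is in Appendix C.2 of YSS. There $\min\{1,Reg_{l^*}(n)/n\}$ is summed over the rounds in which $\mathcal A_{l^*}$ is not called, and the sum is bounded by $Reg_{l^*}(T)\log^2T$. But $n$ counts calls to $\mathcal A_{l^*}$, so it does not advance in those rounds.

## 5. Known Misspecification Level $\epsilon$

**Algorithm.** We use the base algorithm of YSS. In its description, $t$ counts only its own calls. Set
$$\beta_t=\sqrt{\nu d\log\frac{1+kt/\lambda}{\delta}}+\sqrt\lambda,$$
which is their choice when $\nu=1$.

> **Algorithm 1** (guess $\bar\epsilon$, regularizer $\lambda\ge k$). At call $t$, let $(\mathbf z_j,y_j)$ be the $k(t-1)$ feature–score pairs seen so far.
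>
> 1. Compute $\mathbf V_{t-1}=\lambda\mathbf I+\sum_j\mathbf z_j\mathbf z_j^\top$ and $\widehat\theta_t=\mathbf V_{t-1}^{-1}\sum_jy_j\mathbf z_j$.
> 2. Define $w_t(\mathbf x)=\beta_t\|\mathbf x\|_{\mathbf V_{t-1}^{-1}}+\bar\epsilon\sum_j|\mathbf x^\top\mathbf V_{t-1}^{-1}\mathbf z_j|$.
> 3. Play a maximizer of $f(\widehat{\mathbf r}_t,\cdot)$, where $\widehat r_t(i)=\widehat\theta_t^\top\mathbf x_t(i)+w_t(\mathbf x_t(i))+\bar\epsilon$.

**Regret Analysis.** Let $D=d\log(1+kT/(\lambda d))$.

**Theorem 5.1 (Regret Upper Bound for Algorithm 1).** *Let $\bar\epsilon\ge\epsilon$, and suppose each decision to call Algorithm 1 is made before that round's context is drawn. With probability at least $1-\delta$, for all $n$, the sum of $\overline B_t-R_t$ over its first $n$ calls is at most $Reg_0(n)+\kappa\bar\epsilon n$, where*
$$Reg_0(n)=2C\beta_T\sqrt{2Dn},\qquad\kappa=2C\sqrt k\,(1+\sqrt D).$$

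Since $\overline B_t\ge R_t^*$, this implies Theorem 5.1 of YSS. It also verifies Assumption 3.1 for these or any larger $Reg_0$ and $\kappa$. The proof is in Appendix B.

## 6. Unknown Misspecification Level $\epsilon$

### 6.1. Algorithm

The corrected index of $\mathcal A_l$ after $n$ calls is
$$U_l(n)=\widehat\mu_n^l-\kappa\epsilon_l+b(n),\qquad b(n)=\min\Big\{1,\ \sqrt{\frac{32\Lambda}n}+\underbrace{\frac{Reg_0(n)}n}_{\textbf{Restored term}}\Big\},\tag{3}$$
with $b(0)=1$. Everything else, including the constants, is as in YSS.

> **Algorithm 2.** Initially all base algorithms are active. In each round:
>
> 1. Call an active $\mathcal A_l$ with the largest index (3). Play its set and pass it the feedback.
> 2. If this was its $n$-th call, deactivate it when
> $$\sum_{\tau=1}^n\big(\widehat\mu^l_{\tau-1}-\widetilde R^l_\tau\big)\ge Reg_l(n)+3\sqrt{n\Lambda}.\tag{4}$$
>
> If no base algorithm is active, play arbitrarily.

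### 6.2. Regret Analysis

**Theorem 6.1 (Regret Upper Bound for Algorithm 2).** *Under Assumption 3.1, with probability at least $1-2\delta$,*
$$R(T)\le L\,Reg_0(T)+2\kappa\epsilon_{l^*}T+(1+2\sqrt L)\sqrt{8T\Lambda}.\tag{5}$$
*In particular, (1) holds. The same is true if the shift $-\kappa\epsilon_l$, the test (4), or both are deleted.*

Nothing is assumed about $\mathcal A_l$ for $l\neq l^*$, and the proof does not use linearity. The theorem thus keeps the black-box generality that YSS invoke for their Corollary 6.3.

**Corollary 6.2.** *With Algorithm 1 as the base algorithm and $C$ constant, with probability at least $1-2\delta$,*
$$R(T)\le\widetilde O\big((\sqrt{\nu d}+\sqrt\lambda)\sqrt{dT}+\epsilon\sqrt{kd}\,T\big).$$
*As $\nu\le k$, this implies the bound $\widetilde O\big((\sqrt d+\sqrt\lambda)\sqrt{kTd}+k\epsilon\sqrt d\,T\big)$ in Corollary 6.2 of YSS.*

**Theorem 6.1 Proof Intuition.** Let $\mu=\mathbb E B_t$. The promise keeps the index of $\mathcal A_{l^*}$ at or above $v=\mu-2\kappa\epsilon_{l^*}$. Hence any base algorithm has index at least $v$ at its last call. If it had $n$ earlier calls, this says that it has already earned at least $nv-nb(n)$. Adding over the base algorithms bounds the total reward from below.

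## A. Proof of Section 4

*Proof of Proposition 4.1.* Let $T=16^j$ and $h=2^{-j}=T^{-1/4}$. Then $L=2j$, $\epsilon_j=h$ and $\epsilon_{j+1}=2h$. Take a single context and three arms with features $1,-1,0$. Let $\theta_*=0$, let all scores be $0$, and set
$$f(\mathbf r,\{1\})=\min\{60\,\mathbf r(1),\tfrac12+\tfrac h2\},\qquad f(\mathbf r,\{2\})=\tfrac12,\qquad f(\mathbf r,\{3\})=\tfrac12-h+\mathbf r(3).$$
This $f$ is monotone and $60$-Lipschitz. The rewards are $0$, $\frac12$ and $\frac12-h$, without noise. Each $\mathcal A_l$ always has $\widehat\theta=0$ and $\widehat r(3)=\epsilon_l$.

If $l>j$, then $\mathcal A_l$ values arm 3 at $\frac12+h$ or more, so it always plays arm 3. The left side of (4) equals $-(\frac12-h)$, so it stays active. In particular, the index of $\mathcal A_{j+1}$ is always at least $\frac12-h-2\kappa h$, which exceeds $\frac14$ for large $T$.

If $l\le j$, then $\mathcal A_l$ values arms 2 and 3 at $\frac12$ or less. Suppose it has had $n<512\Lambda$ calls. Since $\Lambda\le5\log T$,
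$$\widehat r(1)\ge\frac{\beta_{n+1}}{\sqrt{2+n}}\ge\sqrt{\frac{\log T}{2+2560\log T}}\ge\frac1{60}.$$
It therefore values arm 1 at $\frac12+\frac h2$, plays it, and earns $0$. Once $n\ge512\Lambda$, its index (2) is at most $\frac14$, and it is never called again.

Arm 2 is thus never played, and $R(T)\ge hT=T^{3/4}$. On the other hand, $l^*=1$, so $Reg_{l^*}(T)=Reg_0(T)+2\kappa\sqrt T=\widetilde O(\sqrt T)$. ∎

## B. Proof of Section 5

*Proof of Theorem 5.1.* We index by calls. The AM–GM inequality gives
$$\log(\det\mathbf V_t/\lambda^d)\le d\log(1+kt/(\lambda d))\le D.\tag{6}$$

**Noise.** Let $M_t=\sum_{s\le t}\sum_{i\in S_s}\eta_s(i)\mathbf x_s(i)$. For fixed $u\in\mathbb R^d$, the definition of $\nu$ shows that
$$\exp\Big(\tfrac{2}{\sqrt\nu}u^\top M_t-\tfrac12u^\top(\mathbf V_t-\lambda\mathbf I)u\Big)$$
is a supermartingale starting at $1$. Rounds without a call are chosen predictably and leave it unchanged. Averaging over $u\sim\mathcal N(0,\mathbf I/\lambda)$ gives the supermartingale
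$$(\lambda^d/\det\mathbf V_t)^{1/2}\exp\big(2\|M_t\|^2_{\mathbf V_t^{-1}}/\nu\big).$$
By Ville's maximal inequality, it stays below $1/\delta$ with probability at least $1-\delta$. On this event, (6) gives $\|M_{t-1}\|_{\mathbf V_{t-1}^{-1}}\le\beta_t-\sqrt\lambda$ for all $t$.

**One call.** Write $\mathbf V=\mathbf V_{t-1}$, and let $\Delta_j$ be the misspecification of observation $j$. Then
$$\widehat\theta_t-\theta_*=\mathbf V^{-1}\Big(M_{t-1}-\lambda\theta_*+\sum_j\Delta_j\mathbf z_j\Big).$$
We have $|\Delta_j|\le\bar\epsilon$, $\|\lambda\theta_*\|_{\mathbf V^{-1}}\le\sqrt\lambda$ and $\sum_j(\mathbf x^\top\mathbf V^{-1}\mathbf z_j)^2\le\|\mathbf x\|^2_{\mathbf V^{-1}}$. So Cauchy–Schwarz gives
$$|(\widehat\theta_t-\theta_*)^\top\mathbf x|\le w_t(\mathbf x)\le\big(\beta_T+\bar\epsilon\sqrt{k(t-1)}\big)\|\mathbf x\|_{\mathbf V^{-1}}.$$
Hence $\widehat r_t(i)\ge\theta_*^\top\mathbf x_t(i)+\epsilon$ for all $i$, and monotonicity gives $\overline B_t\le f(\widehat{\mathbf r}_t,S_t)$. Also, for $i\in S_t$,
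$$0\le\widehat r_t(i)-r_t(i,S_t)\le2w_t(\mathbf x_t(i))+2\bar\epsilon.$$
Put $q_t=\sum_{i\in S_t}\|\mathbf x_t(i)\|^2_{\mathbf V^{-1}}$. The Lipschitz property and the triangle inequality yield
$$\overline B_t-R_t\le2C\big(\beta_T+\bar\epsilon\sqrt{k(t-1)}\big)\sqrt{q_t}+2C\sqrt k\,\bar\epsilon.\tag{7}$$

**Summation.** We have $q_t\le k/\lambda\le1$, and $\det(\mathbf I+A)\ge1+\operatorname{tr}A$ for $A\succeq0$. Therefore
$$\det\mathbf V_t/\det\mathbf V_{t-1}\ge1+q_t\ge e^{q_t/2},$$
and (6) gives $\sum_{t\le n}q_t\le2D$. By Cauchy–Schwarz,
$$\sum_{t\le n}\sqrt{q_t}\le\sqrt{2Dn},\qquad\sum_{t\le n}\sqrt{(t-1)q_t}\le n\sqrt D .$$
Summing (7) proves the theorem. ∎

## C. Proof of Section 6

We use the Azuma–Hoeffding inequality in the following form. Let $X_t\in[0,a]$ be adapted, and let $I_t\in\{0,1\}$ be $\mathcal F_{t-1}$-measurable with $\sum_tI_t\le n$. Then $\sum_tI_t(X_t-\mathbb E[X_t\mid\mathcal F_{t-1}])$ exceeds $a\sqrt{n\Lambda/2}$ with probability at most $e^{-\Lambda}$. The same holds for its negative.

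### C.1. Proof of Theorem 6.1

Let $\mu=\mathbb EB_t\in[0,1]$ and $v=\mu-2\kappa\epsilon_{l^*}$. Define
$$Z_t=\widetilde R_t+(B_t-R_t)\in[0,2].$$
Given $\mathcal F_{t-1}$, the mean of $Z_t$ is $\mu$ and the mean of $\widetilde R_t$ is at most $\mu$, whichever set is played.

Apply Azuma–Hoeffding to $Z_t$ over all rounds. For each $n\le T$, apply it also to $Z_t$ and to $\widetilde R_t$ over the first $n$ calls to $\mathcal A_{l^*}$. The total failure probability is at most $(2T+1)e^{-\Lambda}\le\delta$. Combining this with Assumption 3.1, with probability at least $1-2\delta$ we have
$$\sum_{t\le T}Z_t\le T\mu+\sqrt{2T\Lambda},\tag{8}$$
and, for every $n\ge1$ up to the number of calls to $\mathcal A_{l^*}$,
$$\mu-\frac{Reg_{l^*}(n)}n-\sqrt{\frac{2\Lambda}n}\ \le\ \widehat\mu^{l^*}_n\ \le\ \mu+\sqrt{\frac\Lambda{2n}}.\tag{9}$$
The rest of the proof is deterministic.

**The test is harmless.** By (9) and $\sum_{\tau\le n}\tau^{-1/2}\le2\sqrt n$, the left side of (4) for $l^*$ is at most
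$$\big(n\mu+\sqrt{2n\Lambda}\big)-\big(n\mu-Reg_{l^*}(n)-\sqrt{2n\Lambda}\big)<Reg_{l^*}(n)+3\sqrt{n\Lambda}.$$
So $\mathcal A_{l^*}$ stays active. If the test is deleted, this step and the upper bound in (9) are not needed.

**The index of $\mathcal A_{l^*}$ is always at least $v$.** If $b(n)=1$, this follows from $\widehat\mu_n^{l^*}\ge0$ and $\mu\le1$. Otherwise it follows from the lower bound in (9).

**The last call.** Suppose $\mathcal A_l$ is called $N_l\ge1$ times in total, and put $n=N_l-1$. At its last call its index was at least that of $\mathcal A_{l^*}$. Hence $\widehat\mu^l_n+b(n)\ge v$, with or without the shift. Since rewards are nonnegative and $v\le1$,
$$\sum_{\tau\le N_l}\widetilde R^l_\tau\ \ge\ nv-nb(n)\ \ge\ N_lv-1-Reg_0(T)-\sqrt{32\Lambda N_l}.$$
The outer inequality is trivial when $N_l=0$. Sum over $l$, using $\sum_lN_l=T$ and $\sum_l\sqrt{N_l}\le\sqrt{LT}$, and subtract from (8):
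$$R(T)\le\sum_{t\le T}(Z_t-\widetilde R_t)\le2\kappa\epsilon_{l^*}T+L\,Reg_0(T)+\sqrt{32LT\Lambda}+\sqrt{2T\Lambda}+L .$$
As $L\le2^{L-1}\le\sqrt T\le\sqrt{2T\Lambda}$, this proves (5).

To deduce (1), note that $L\le1+0.73\log T$ and $\log T>1$. Thus $\max\{L,2\}\le1+\frac12\log T+\log^2T$ and $2\sqrt L\le4\log T$. ∎

### C.2. Proof of Corollary 6.2

Algorithm 2 selects a base algorithm before the context is drawn, so Theorem 5.1 supplies Assumption 3.1. It does so with
$$Reg_0(T)=\widetilde O\big((\sqrt{\nu d}+\sqrt\lambda)\sqrt{dT}\big),\qquad\kappa=\widetilde O(\sqrt{kd}).$$
The definition of $l^*$ gives $\epsilon_{l^*}\le2\epsilon+2/\sqrt T$. Substitute these bounds in (5). The resulting term $4\kappa\sqrt T=\widetilde O(\sqrt{kdT})$ is absorbed because $\lambda\ge k$. ∎
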